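# One Map, Many Regressions: The Price of Imputing First in Spatial Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts often estimate a spatial association by imputing the response at target locations and regressing the imputed values on covariates. Burt, Berlinghieri, Bates and Broderick (2025) attach valid confidence intervals to this procedure when the mean response is Lipschitz. Their imputation weights ignore the covariates, so one imputed map serves every regression. We ask how much precision this costs. For every fixed set of $N$ source locations in $\mathbb R^D$, we determine the smallest worst-case factor by which a single map inflates the error of a regression coefficient, up to constants depending only on $D$. The factor can be computed from the distances between sources. It has order $N^{1/6}$ on a planar grid and order $N^{1/4}$ for the worst design. A jittered nearest-neighbor rule attains it, and no nonlinear map does better in mean squared error. Choosing among polynomially many weight matrices after seeing the covariates gains at most a factor of order $\sqrt{\log N}$.

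## 1 Introduction

Maps of air pollution or tree cover are typically built once, from scattered measurements, and then reused. One analyst relates the mapped variable to elevation across a continent, and another relates it to road density in a county. The mapmaker knows neither question.

The method of Burt et al. (2025a) has this structure. A weight matrix $\Psi$, built from locations alone, carries the observed responses to the targets. The covariates enter afterward, through least squares, and a Wasserstein bound on the bias gives a valid interval. Burt et al. use the nearest source to each target and leave the choice of $\Psi$ largely open. Our goal is to determine whether some $\Psi$ gives nearly shortest intervals for all regressions at once and, if none does, how close one can come. We first explain why existing results do not settle this.

**Weights Tailored to One Estimand.** Donoho (1994) shows how to estimate one linear functional nearly optimally over a convex class. Armstrong and Kolesár (2021) carry this out for treatment effects under a Lipschitz assumption. The resulting weights depend nonlinearly on the functional, so they need not come from a common map.

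**Kriging and Splines.** When smoothness is measured by a Hilbert norm, one regularized fit is minimax among linear estimators for every linear functional (Speckman, 1979; Li, 1982). Imputing first is then essentially free. That argument does not apply to the Lipschitz class.

**More Neighbors.** Burt et al. (2025b) obtain consistency at fixed targets by letting the number of neighbors grow. Han and Ding (2026) explain why sieve imputation can be asymptotically efficient for an average treatment effect. Both results hold the estimand fixed as the sample grows.

**Our Contribution.** We characterize the price of imputing first for every finite Euclidean design, and we construct nonnegative weights that attain it (Theorem 7). Up to logarithms, the loss persists under tuning (Theorem 8) and for arbitrary intervals around nonlinear maps (Theorem 9). The largest possible price, over all metric spaces, has order $N^{1/4}$ (Theorem 10). Appendix A discusses further related work, and Appendix B contains the proofs.

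## 2 Problem Setup

We describe the data and the estimands, and then define the price of a map.

**Data.** We observe responses at fixed sources $S_1,\dots,S_N$ in a metric space $(\mathcal S,d)$. Sites may repeat, but at least two are distinct.

**Assumption 1.** $Y_n=f(S_n)+\epsilon_n$, with $\epsilon_n$ independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ known.

**Assumption 2.** $f$ belongs to the class $\mathcal F_L$ of $L$-Lipschitz functions, with $L>0$ known.

We measure responses in units of $\sigma$ and distances in units of $\sigma/L$, so that $L=\sigma=1$. Except in Theorem 10(a), $\mathcal S$ is a subset of Euclidean space $\mathbb R^D$. We fix a level $\alpha\le0.1$. The letters $c,C$ and the relation $\asymp$ involve positive constants depending only on $D$.

**Our Estimands.** Given targets $S^\star_1,\dots,S^\star_M$ with covariate matrix $X^\star$, the $p$th least squares coefficient is
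$$w(f)=\sum_{m}w_mf(S^\star_m),\qquad w=e_p^{\mathsf T}(X^{\star\mathsf T}X^\star)^{-1}X^{\star\mathsf T}.$$
We call any nonzero, finitely supported signed measure $w$ a *query*. Every query is such a coefficient: take the single covariate $w/\|w\|_2^2$. If $\sum_m w_m=0$, we call $w$ a *slope*, since it remains the coefficient of this covariate when an intercept is added.

**The Benchmark.** Write $\|g\|_S^2=\sum_n g(S_n)^2$ and
$$\omega(w)=\sup\{w(g):g\in\mathcal F_1,\ \|g\|_S\le1\}.$$
This norm measures the precision available when the estimator may depend on $w$. The following is a version of the results of Donoho (1994).

**Lemma 3.** *Some linear estimator of $w(f)$ has worst-case root mean squared error at most $\omega(w)$. Every estimator has worst-case root mean squared error at least $\omega(w)/4$. Every interval with coverage $1-\alpha$ over $\mathcal F_1$ has worst-case expected length at least $0.4\,\omega(w)$.*

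**Maps and Their Price.** A *map* is any measurable, possibly randomized, rule that turns $Y$ into a function $\hat f$ on $\mathcal S$. It answers the query $w$ with $w(\hat f)$.

**Definition 4 (Price).** Set
$$R(\hat f,w)=\sup_{f\in\mathcal F_1}\big(\mathbb E_f[w(\hat f)-w(f)]^2\big)^{1/2},\qquad \operatorname{Price}(\hat f)=\sup_w\frac{R(\hat f,w)}{\omega(w)}.$$

A *linear map* has the form $(\Psi Y)(s)=\psi(s)\cdot Y$ with $\psi(s)\in\mathbb R^N$. We write $\Psi f$ for its value on noiseless data. With $v=\sum_m w_m\psi(S_m^\star)$ and $B=\sup_{f\in\mathcal F_1}|w(f-\Psi f)|$, we have $R^2=B^2+\|v\|_2^2$.

The interval of Burt et al. (2025a) has half-width $B+\Delta\|v\|_2$, where $\Phi^{-1}(1-\alpha)\le\Delta\le\Phi^{-1}(1-\alpha/2)$. So, up to constants depending on $\alpha$, the price of $\Psi$ is the largest ratio of their interval's length to the minimax length.

## 3 The Price of Imputing First

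We define a statistic of the design and a family of weights. We then show that the statistic is the optimal price and that the weights attain it.

**Definition 5 (Neighborhoods).** Let $d_{(k)}(s)$ be the distance from $s\in\mathbb R^D$ to its $k$th nearest source. For $\lambda>0$, set
$$r_\lambda(s)=\min_{1\le k\le N}\max\Big\{d_{(k)}(s),\frac1{\lambda\sqrt k}\Big\},\qquad \mathcal N_\lambda(s)=\{n:|s-S_n|\le r_\lambda(s)\},$$
$$V(\lambda)=\sum_{n=1}^N\frac1{|\mathcal N_\lambda(S_n)|}\sum_{k\in\mathcal N_\lambda(S_n)}|S_n-S_k|^2 .$$
Let $\lambda_*$ be the smallest $\lambda\in\{1,2,4,\dots\}$ with $V(\lambda)\le\lambda^2$.

The choice $\lambda=1$ balances bias and noise at a single point, and larger values undersmooth. The quantity $V(\lambda)$ totals the mean squared distances over which sources borrow from one another. Since $r_\lambda(S_n)\le1/\lambda$, we have $V(\lambda)\le N/\lambda^2$ and hence $\lambda_*<2N^{1/4}$.

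**Definition 6 (Jittered Nearest-Neighbor Weights).** Let $\mu(z)$ be the uniform probability vector on $\mathcal N_\lambda(z)$. The linear map $\Psi^\lambda$ has weights $\psi(s)=\mathbb E\,\mu(Z)$, where $Z$ is uniform on the ball in $\mathbb R^D$ with center $s$ and radius $r_\lambda(s)/2$.

These weights are deterministic, nonnegative and sum to one. The finite-sample coverage guarantee of Burt et al. (2025a) therefore applies to them.

**Theorem 7.** *For every design in $\mathbb R^D$,*
$$c\lambda_*\ \le\ \inf_{\hat f}\operatorname{Price}(\hat f)\ \le\ \operatorname{Price}(\Psi^{4\lambda_*})\ \le\ C\lambda_*,$$
*where the infimum is over all maps. The lower bound holds even if the targets are known to be the source sites and only slopes are queried.*

**Tuning After Seeing the Covariates.** One might hope to avoid the loss by choosing the number of neighbors separately for each regression. But a single covariate can defeat a long list of candidates.

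**Theorem 8.** *For any linear maps $\Psi_1,\dots,\Psi_H$, there is a slope $w$ with*
$$\min_{h\le H}R(\Psi_h,w)\ \ge\ \frac{c\lambda_*}{\sqrt{\log(2NH)}}\ \omega(w).$$

The list may contain the $K$-nearest-neighbor rule for every $K\le N$. It may also contain the zero map, whose risk is the a priori bound $\sup_{f\in\mathcal F_1}|w(f)|$. Thus the loss also occurs for coefficients about which the data are very informative.

**Intervals Around Nonlinear Maps.** For a nonlinear map, a large mean squared error does not by itself force long intervals. We bound their length directly.

**Theorem 9.** *Let $\hat f$ be any map. For each slope $w$, let $I_w$ be an interval that contains $w(\hat f)$ and has coverage $1-\alpha$ over $\mathcal F_1$. Then*
$$\sup_w\ \sup_{f\in\mathcal F_1}\frac{\mathbb E_f|I_w|}{\omega(w)}\ \ge\ \frac{c\lambda_*}{\log^{3/2}(2N)}.$$

**The Worst Design.** The bound $N^{1/4}$ needs no Euclidean structure. In Euclidean space it improves when regressions have few targets.

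**Theorem 10.** *Let $M,N\ge2$.*

*(a) In every metric space, every design admits a linear map with nonnegative weights summing to one and price at most $C_0N^{1/4}$, where $C_0$ is an absolute constant.*

*(b) In $\mathbb R^D$, some $\Psi^\lambda$ has price at most $C\min(M,N)^{1/4}$ over all queries with at most $M$ targets.*

*(c) For some design on the line, every map has price at least $c\min(M,N)^{1/4}$ over slopes with at most $M$ targets.*

## 4 Examples

**Nearest-Neighbor Weights.** On a convex domain, the 1-nearest-neighbor map has infinite price. Take two targets at distance $\varepsilon$ on opposite sides of a Voronoi boundary, with $w=(1,-1)$. Then $\omega(w)\le\varepsilon$, while the estimate has variance $2$. Jittering removes this discontinuity.

**Regular Grids.** Here we return to the original units.

**Corollary 11.** *Let the sources be the grid $\{1/m,\dots,1\}^D$, with $N=m^D$, and let $\gamma=L/\sigma$. The optimal price has order*
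$$\max\Big\{1,\ \min\big[(N\gamma^2)^{D/(2D+8)},\ N^{1/D}/\gamma\big]\Big\}.$$

For fixed $\gamma$, this gives the following rates.

| Dimension | $1$ | $2$ | $3$ | $4$ | $D\ge5$ |
|---|---|---|---|---|---|
| Optimal price | $N^{1/10}$ | $N^{1/6}$ | $N^{3/14}$ | $N^{1/4}$ | $N^{1/D}$ |

For intuition about the plane, suppose we average over radius $r$. A contrast between two sites $r$ apart is known in advance to within $r$, but its estimate has noise $(Nr^2)^{-1/2}$. The coefficient of a covariate oscillating at scale $r$ across the square can be estimated to within $N^{-1/2}$, but smoothing biases it by $r$. The two ratios are $1/(r^2\sqrt N)$ and $r\sqrt N$. Both equal $N^{1/6}$ at $r=N^{-1/3}$. Our map therefore uses about $N^{1/3}$ neighbors, compared with $N^{1/2}$ for pointwise prediction.

The planar lower bound does not need the targets to coincide with the sources. It holds for any known target set that comes within a bounded number of grid spacings of each source (Appendix B.8).

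## 5 Discussion

Under a Lipschitz assumption, a shared map can give valid intervals for all regressions, but some of those intervals may have to be polynomially longer than necessary. The statistic $\lambda_*$ identifies the order of this loss before any response is collected. When it is large, there is a statistical reason to publish the source data along with the map.

Our constants are not optimized, and some grow exponentially with $D$. We do not know whether the logarithms in Theorems 8 and 9 are sharp. The price is also a worst case over covariates, and restricted families of covariates may cost less.

## References

- Anava, O. and Levy, K. (2016). k\*-nearest neighbors: from global to local. *NeurIPS*.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.
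- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Burt, D., Berlinghieri, R., Bates, S. and Broderick, T. (2025a). Smooth sailing: Lipschitz-driven uncertainty quantification for spatial association. arXiv:2502.06067.
- Burt, D., Berlinghieri, R. and Broderick, T. (2025b). Wrong model, right uncertainty. arXiv:2509.01776.
- Cai, T., Low, M. and Zhao, L. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Epasto, A., Mahdian, M., Mirrokni, V. and Zampetakis, M. (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*.
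- Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.
- Han, Y. (2021). On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964.
- Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM* 53.
- Johnson, W., Lindenstrauss, J. and Schechtman, G. (1986). Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54.
- Lee, J. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* 10.
- Speckman, P. (1979). Minimax estimates of linear functionals in a Hilbert space. Manuscript.

## Appendix A: Extended Related Work

**The Plug-in Property.** The closest earlier work is Bickel and Ritov (2003). They show that a rate-optimal function estimator cannot be plugged efficiently into very large families of functionals. Related obstructions concern local versus global risk (Cai et al., 2007), bias versus variance (Derumigny and Schmidt-Hieber, 2023), and properties of discrete distributions (Y. Han, 2021). These results suggest that some loss is unavoidable. We compare each functional with its own optimal error, and we find the order of the best ratio for every finite design.

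**Linear Extension.** Bounding the price of a linear map is a noisy form of linear Lipschitz extension (Johnson et al., 1986; Lee and Naor, 2005). In interpolation theory, it measures how far Peetre's $K$-functional is from being quasi-linearizable. Averaging over a ball of varying radius, and covering by such balls, are Whitney-type devices from the extension literature.

**Other Borrowed Ideas.** Locally balanced neighborhoods appear in Anava and Levy (2016), among others. Our lower bounds use a hypercube of alternatives, as in Assouad's method. The Cauchy test of an $\ell_1$ norm in B.6 is familiar from sketching (Indyk, 2006). The soft minimum in B.7 is of the kind studied by Epasto et al. (2020).

## Appendix B: Proofs

Real Lipschitz functions extend from any subset with the same constant, so in the Euclidean case we work on all of $\mathbb R^D$. We identify $u\in\mathbb R^N$ with the functional $u(g)=\sum_nu_ng(S_n)$. Then
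$$\omega(u)\le\|u\|_2,\qquad \omega(u)\le\sup_{g\in\mathcal F_1}|u(g)|.\tag{1}$$
Put $\|g\|_\circ=\max\{\operatorname{Lip}(g),\|g\|_S\}$. By definition, $|w(g)|\le\|g\|_\circ\,\omega(w)$. Since $v\cdot y=w(\Psi y)$, every linear map satisfies
$$B\le\omega(w)\sup_{f\in\mathcal F_1}\|f-\Psi f\|_\circ,\qquad \|v\|_2\le\omega(w)\sup_{\|y\|_2\le1}\|\Psi y\|_\circ.\tag{2}$$

### B.1 Proof of Lemma 3

Restrict functions to the finite set of sources and targets. Give pairs $(g,y)$ the seminorm $\max\{\operatorname{Lip}(g),\|y\|_2\}$. The functional $(g,(g(S_n))_n)\mapsto w(g)$ has norm $\omega(w)$. By Hahn–Banach, it extends to $(g,y)\mapsto u(g)+v\cdot y$ with $\sup_{\mathcal F_1}|u|+\|v\|_2\le\omega(w)$. The estimator $v\cdot Y$ has bias $-u(f)$ and standard deviation $\|v\|_2$, which gives the upper bound.

Next take $g\in\mathcal F_1$ with $\|g\|_S\le1$ and $w(g)>0$. The laws of $Y$ under $\pm g/2$ have total variation distance at most $2\Phi(1/2)-1<0.39$. Under one of them, any estimator errs by at least $w(g)/2$ with probability at least $0.3$. Under either, a valid interval contains both $\pm w(g)/2$ with probability at least $1-2\alpha-0.39>0.4$. Taking the supremum over $g$ finishes the proof. ∎

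### B.2 The Upper Bound in Theorem 7

Write $r=r_\lambda$ and $r_n=r(S_n)$. The function $r$ is positive and 1-Lipschitz, and
$$\#\{n:|s-S_n|<r(s)\}\ \le\ (\lambda r(s))^{-2}\ \le\ |\mathcal N_\lambda(s)|.\tag{3}$$
For the right inequality, use the minimizing $k$ in Definition 5. For the left, if the count is $k\ge1$, then $d_{(k)}(s)<r(s)$, which forces $r(s)\le1/(\lambda\sqrt k)$.

We also need a packing bound. For any $x$ and $\rho>0$,
$$\#\{n:|S_n-x|\le8\rho,\ r_n\ge\rho\}\le17^D(\lambda\rho)^{-2}.\tag{4}$$
Indeed, a maximal $\rho$-separated subset of these sources has at most $17^D$ points. The open $\rho$-balls around them cover the set, and (3) bounds the count in each.

**Lemma 12.** *Let $\lambda\ge1$, $\Psi=\Psi^\lambda$, $f\in\mathcal F_1$ and $\|y\|_2\le1$. Then*
$$\operatorname{Lip}(\Psi f)\le12D+1,\quad \operatorname{Lip}(\Psi y)\le9D\lambda,\quad \|\Psi y\|_S\le C,\quad \|f-\Psi f\|_S^2\le8V(\lambda/4).$$

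*Proof.* If $|z-s|\le r(s)/2$, then $r(z)\le\frac32r(s)$. By (3), $\mu(z)$ is supported within distance $2r(s)$ of $s$ and has entries at most $\frac94\lambda^2r(s)^2$. Both properties pass to mixtures of these vectors, including $\psi(s)$.

**Step 1: Lipschitz bounds.** Let $\delta=|s-s'|$ and suppose $r(s)\ge r(s')$. Both jitter balls contain the open ball around $s$ of radius $(r(s)-3\delta)_+/2$. So the total variation distance $t$ between the jitter laws satisfies
$$t\le1-(1-3\delta/r(s))_+^D\le\min\{1,3D\delta/r(s)\}.$$
Hence $\psi(s)-\psi(s')=t(p-p')$, where $p$ and $p'$ are mixtures of $\mu(z)$ over the respective balls. We have $\|p-p'\|_2\le3\lambda r(s)$ and $|p(f)-p'(f)|\le4r(s)+\delta$. The first two claims follow.

**Step 2: Noise at the sources.** Let $G_{nn'}=\psi(S_n)\cdot\psi(S_{n'})$. This matrix is symmetric and nonnegative. By the Schur test, it suffices to show that $\sum_{n'}G_{nn'}r_{n'}\le Cr_n$. Fix $n$ and group the indices $n'$ according to $r_{n'}\in[\rho,2\rho)$, where $\rho=2^ir_n$ and $i\in\mathbb Z$.

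Suppose $i<0$. For each $k$, the group members with $\psi_k(S_{n'})>0$ lie within $4\rho$ of $S_k$, and each such entry is at most $9\lambda^2\rho^2$. By (4), these entries sum to at most $C$. Averaging over $k$ with weights $\psi_k(S_n)$ shows that the group contributes at most $C\rho$.

Suppose $i\ge0$. Then $G_{nn'}\le\frac94\lambda^2r_n^2$, and it vanishes unless $|S_n-S_{n'}|\le6\rho$. By (4), the group contributes at most $Cr_n^2/\rho$.

Each group thus contributes at most $C2^{-|i|}r_n$, and we sum over $i$.

**Step 3: Bias at the sources.** The squared bias at $S_n$ is at most $b=\sum_k\psi_k(S_n)|S_n-S_k|^2$. Let $\kappa=(\lambda r_n)^{-2}$ and $\mathcal N'=\mathcal N_{\lambda/4}(S_n)$. Let $b'$ be the $n$th summand of $V(\lambda/4)$.

If $|\mathcal N'|\ge2\kappa$, then by (3) at least half of $\mathcal N'$ lies at distance at least $r_n$. So $b\le4r_n^2\le8b'$.

Otherwise, (3) at $\lambda/4$ gives $r_{\lambda/4}(S_n)\ge4/(\lambda\sqrt{2\kappa})>2r_n$. Then $\mathcal N'$ contains the support of $\psi(S_n)$, whose entries are at most $9/(4\kappa)\le4.5/|\mathcal N'|$. Again $b\le8b'$. ∎

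Lemma 12 with $\lambda=4\lambda_*$, together with (2), gives $\operatorname{Price}(\Psi^{4\lambda_*})\le C\lambda_*$.

### B.3 A Hypercube in Every Design

All three lower bounds use the following construction.

**Lemma 13.** *If $V(\lambda)>0$, there are functions $\phi_1,\dots,\phi_J$ and zero-sum vectors $u_1,\dots,u_J\in\mathbb R^N$, with $J\le N$, such that:*

*(a) the sets $\{\phi_j\ne0\}$ are disjoint, $\|\phi_j\|_S\le1/\lambda$, and $\sum_j\theta_j\phi_j\in\mathcal F_1$ for all $\theta\in[-1,1]^J$;*

*(b) $u_j(\phi_i)=\mathbf 1\{i=j\}$ and $\omega(u_j)\le C$;*

*(c) the numbers $a_j=1/\|u_j\|_2$ satisfy $a_j\le1/\lambda$ and $A:=\sum_ja_j^2\ge cV(\lambda)$.*

*Proof.* **Step 1: Cells.** Repeatedly choose an unassigned source $s_j$ with the largest radius $\rho_j=r(s_j)$. Assign to cell $j$ all unassigned sources within $\rho_j/8$ of it. Members of cell $j$ have $r_n\le\rho_j$. Distinct centers satisfy $|s_i-s_j|>\max(\rho_i,\rho_j)/8$.

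Let $U_j$ be the open ball with center $s_j$ and radius $\rho_j/2$. If $U_i$ meets $U_j$, then
$$|\rho_i-\rho_j|\le|s_i-s_j|<(\rho_i+\rho_j)/2,$$
so $\rho_j/3<\rho_i<3\rho_j$. Such centers $s_i$ are $\rho_j/24$-separated and lie within $2\rho_j$ of $s_j$. Hence $U_j$ meets at most $Q=97^D$ of the balls, and any point lies in at most $Q$ of them.

Call $(n,k)$ a *pair of cell $j$* if $n$ is in that cell and $k\in\mathcal N_\lambda(S_n)$. Give it weight $\pi_{nk}=1/|\mathcal N_\lambda(S_n)|$ and length $d_{nk}=|S_n-S_k|\le\rho_j$. Summing over all pairs gives $V(\lambda)=\sum\pi_{nk}d_{nk}^2$. By (3), cell $j$ has at most $(\lambda\rho_j)^{-2}$ members, and its weights are at most $(\lambda\rho_j)^2$. So within a cell, all row and column sums of $\pi$ are at most one.

**Step 2: Thinning.** Mark each cell independently with probability $1/(2Q)$. A pair $(n,k)$ of cell $j$ *survives* if $j$ is marked and no other marked $U_i$ meets $U_j$ or contains $S_k$. This has probability at least
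$$\frac1{2Q}\Big(1-\frac1{2Q}\Big)^{2Q}\ge\frac1{8Q}.$$
Write $\sum^{(j)}$ for a sum over surviving pairs of cell $j$, and let $V_j=\sum^{(j)}\pi_{nk}d_{nk}^2$. Fix a marking with $\sum_jV_j\ge V(\lambda)/(8Q)$ and keep the cells with $V_j>0$. Their balls are disjoint.

**Step 3: Bumps.** For a kept cell, let $F_0(s)=(\rho_j/2-|s-s_j|)_+$. For $1\le i\le D$, let $F_i(s)$ be the $i$th coordinate of $s-s_j$, clipped to $[-F_0(s),F_0(s)]$. These functions are 1-Lipschitz and vanish outside $U_j$. By (3), $\|F_i\|_S\le1/\lambda$.

Consider a pair $(n,k)$ of the cell. If $|S_k-s_j|\le\rho_j/4$, no clipping occurs at either point. Otherwise $F_0(S_n)-F_0(S_k)\ge\rho_j/8$. In both cases,
$$\sum_{i=0}^D(F_i(S_n)-F_i(S_k))^2\ge d_{nk}^2/64.$$
So we can choose $\phi_j$ among $F_0,\dots,F_D$ with
$$E_j:=\sum\nolimits^{(j)}\pi_{nk}(\phi_j(S_n)-\phi_j(S_k))^2\ge\frac{V_j}{64(D+1)}.$$
A segment joining two disjoint open balls contains a point outside both, where both bumps vanish. It follows that $\sum_j\theta_j\phi_j$ is 1-Lipschitz, which proves (a).

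**Step 4: Slopes.** Define $u_j$ by
$$u_j\cdot y=E_j^{-1}\sum\nolimits^{(j)}\pi_{nk}(\phi_j(S_n)-\phi_j(S_k))(y_n-y_k).$$
This vector sums to zero, and $u_j(\phi_j)=1$. Every other bump vanishes at both ends of each surviving pair of cell $j$. For $g\in\mathcal F_1$ we have $|u_j(g)|\le V_j/E_j\le C$. With (1), this proves (b).

Cauchy–Schwarz and the row and column bounds give $(u_j\cdot y)^2\le4\|y\|_2^2/E_j$, so $a_j^2\ge E_j/4\ge cV_j$. Finally, $1=u_j(\phi_j)\le\|u_j\|_2/\lambda$. This proves (c). ∎

If $\lambda_*=1$, the three lower bounds follow from Lemma 3. Otherwise, we apply Lemma 13 with $\lambda=\lambda_*/2\ge1$, so that
$$A\ge c\lambda^2.\tag{5}$$
We keep this choice in B.4–B.6 and write $\ell=\log(2N)$.

### B.4 The Lower Bound in Theorem 7

Let $\Lambda\ge1/4$ be the price of $\hat f$ over slopes supported on the sources, and assume it is finite. Draw independent uniform signs $\xi_j$ and generate $Y$ from $f_\xi=\sum_j\xi_j\phi_j$. Put $\hat\xi_j=u_j(\hat f)$.

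Given $Y$ and any randomization in $\hat f$, the signs are independent, with means $\bar\xi_j=\tanh(\sum_nY_n\phi_j(S_n))$. Since $|\tanh x|\le|x|$,
$$\mathbb E\bar\xi_j^2\le\|\phi_j\|_S^4+\|\phi_j\|_S^2\le2/\lambda^2.$$
The query $u_j$ gives $\mathbb E\hat\xi_j^2\le(1+C\Lambda)^2$. By Cauchy–Schwarz, $\mathbb E\xi_j\hat\xi_j=\mathbb E\bar\xi_j\hat\xi_j\le C\Lambda/\lambda$.

Now consider the slope $w_\xi=\sum_ja_j^2\xi_ju_j$. It satisfies $w_\xi(f_\xi)=A$ and $\mathbb E\|w_\xi\|_2^2=A$. Apply the definition of $\Lambda$ for each fixed $\xi$, use (1), and average:
$$\Lambda\sqrt A\ \ge\ \mathbb E[w_\xi(f_\xi)-w_\xi(\hat f)]\ =\ A-\sum_ja_j^2\,\mathbb E\xi_j\hat\xi_j\ \ge\ A(1-C\Lambda/\lambda).$$
Thus $\Lambda\ge c\min(\lambda,\sqrt A)\ge c\lambda_*$. ∎

### B.5 Proof of Theorem 8

We use three standard facts (Anderson, 1955; Boucheron et al., 2013).

- Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.
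- A $\beta$-Lipschitz function of a standard Gaussian vector has variance at most $\beta^2$. It falls $t$ or more below its mean with probability at most $e^{-t^2/(2\beta^2)}$.
- A sum of independent $[0,1]$-valued variables with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

Order the $a_j$ decreasingly. Since $A\le(1+\log N)\max_qqa_q^2$, there is a $q$ for which $a=a_q$ satisfies $qa^2\ge c\lambda^2/\ell$. Keep the first $q$ bumps and set $k=\lceil128\log(8NH)\rceil$. If $q<k$, then $a\le1/\lambda$ gives $\lambda^4\le Ck^2$, and Lemma 3 proves the claim. So assume $q\ge k$.

**Step 1: A random slope.** Let $w=\sum_{j\le q}x_ju_j$, where $x=x'+x''$ and
$$x'_j=b_jg'_j/k,\qquad x''_j=a\,g''_j/\sqrt q.$$
Here $b_j$ is Bernoulli$(k/q)$, $g'_j$ and $g''_j$ are standard normal, and all are independent. Use Lemma 13(b) for $x'$. For $x''$, use (1) and $\|u_j\|_2\le1/a$. This gives $\mathbb E\omega(w)\le C$.

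**Step 2: Reduction to a matrix.** Fix a linear map $\Psi$ and let $T_{ij}=u_j(\Psi\phi_i)$ for $i,j\le q$. Maximizing the bias over $\sum_i\theta_i\phi_i$ gives $B\ge\|(I-T)x\|_1$. Also $(Tx)_i=v(\phi_i)$, and the bumps are orthogonal on the sources with norms at most $1/\lambda$. Bessel's inequality gives $\|v\|_2\ge\lambda\|Tx\|_2$.

One of $T$ and $I-T$ has at least $q/2$ singular values that are at least $1/2$. Indeed, on a subspace where $\|Tz\|_2\le\|z\|_2/2$, we have $\|(I-T)z\|_2\ge\|z\|_2/2$.

**Step 3: The case of $T$.** Here $\|Tx\|_2\ge\|Px\|_2/2$ for an orthogonal projection $P$ of rank at least $q/2$. Except with probability $e^{-k/16}$, we have $\sum_jb_jP_{jj}\ge k/4$. Given such a $b$, the quantity $k\|Px'\|_2$ is 1-Lipschitz in $g'$ and has second moment at least $k/4$. Its mean is therefore at least $\sqrt{k/4-1}\ge3\sqrt k/8$. So it exceeds $\sqrt k/4$ except with probability $e^{-k/128}$. By Anderson's inequality, the same holds for $k\|Px\|_2$. Hence $\|v\|_2\ge\lambda/(8\sqrt k)$ except with probability $2e^{-k/128}$.

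**Step 4: The case of $I-T$.** Here $(I-T)(I-T)^{\mathsf T}\succeq P/4$ for an orthogonal projection $P$ of rank at least $q/2$. So $(I-T)x$ has the law of $aPg/(2\sqrt q)$ plus an independent vector, with $g$ standard normal. The function $\|Pg\|_1$ is $\sqrt q$-Lipschitz, with mean $\sqrt{2/\pi}\sum_j\sqrt{P_{jj}}\ge3q/8$. It exceeds $q/4$ except with probability $e^{-q/128}$. By Anderson's inequality, $B\ge a\sqrt q/8$ except with probability $e^{-k/128}$.

In either case, $R(\Psi,w)\ge c\lambda/\sqrt k$ except with probability $2e^{-k/128}$. By a union bound, this holds for all $H$ maps with probability at least $3/4$. By Markov's inequality, $\omega(w)\le C$ with probability at least $1/2$. Some nonzero $w$ has both properties. ∎

### B.6 Proof of Theorem 9

Let $\Lambda$ be 20 times the left side of the claimed inequality, assumed finite. Lemma 3 gives $\Lambda\ge8$. By coverage and Markov's inequality, every slope $w$ and every $f\in\mathcal F_1$ satisfy
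$$\Pr\nolimits_f\big(|w(\hat f)-w(f)|>\Lambda\omega(w)\big)\le0.15.\tag{6}$$
Use the prior and notation of B.4, and let $z_j=a_j^2(\hat\xi_j-\xi_j)$. The slope $w_\eta=\sum_ja_j^2\eta_ju_j$ has error $\eta\cdot z$. We apply (6) with three choices of $\eta$. The first two are independent of $(\xi,\hat f)$.

1. *Independent standard normals.* By (1), $\omega(w_\eta)\le10\sqrt A$ with probability at least $0.99$. Given $z$, the error is $\|z\|_2$ times a standard normal, whose modulus exceeds $0.01$ with probability at least $0.99$. So $\|z\|_2\le C\Lambda\sqrt A$ except with probability $0.17$.
2. *Independent standard Cauchy variables.* We have $\omega(w_\eta)\le C\sum_ja_j^2|\eta_j|$. Truncating at $200N$ and using Markov's inequality bounds this by $CA\ell$ with probability at least $0.99$. The error is $\|z\|_1$ times a standard Cauchy variable. So, as before, $\|z\|_1\le C\Lambda A\ell$ except with probability $0.17$.
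3. *The signs $\eta=\xi$.* Since $\mathbb E\omega(w_\xi)^2\le A$, we get $|\xi\cdot z|\le10\Lambda\sqrt A$ except with probability $0.16$.

A Gaussian union bound gives $\max_j|\bar\xi_j|\le C\sqrt\ell/\lambda$ except with probability $0.01$. Conditional independence and Chebyshev's inequality give, except with probability $0.01$,
$$\Big|\sum_ja_j^2(\xi_j-\bar\xi_j)\hat\xi_j\Big|\le10\Big(\sum_ja_j^4\hat\xi_j^2\Big)^{1/2}\le10(\|z\|_2+\sqrt A).$$
The five failure probabilities sum to $0.52$, so all five bounds hold at some outcome. At that outcome,
$$A+\xi\cdot z=\sum_ja_j^2\xi_j\hat\xi_j\le\max_j|\bar\xi_j|\,(\|z\|_1+A)+10(\|z\|_2+\sqrt A).$$
Hence $A\le C\Lambda A\ell^{3/2}/\lambda+C\Lambda\sqrt A$. By (5), $\Lambda\ge c\lambda/\ell^{3/2}$. ∎

### B.7 Proof of Theorem 10

**Part (a).** For $x\in\mathbb R^N$, define the probability vector
$$p(x)=\int_0^1\operatorname{Unif}\{n:x_n\le\min\nolimits_kx_k+t\}\,dt.$$
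Fix an ordering of the coordinates and let $\nu_k$ be uniform on the first $k$. On the closed cone where $x$ is nondecreasing in this order,
$$p(x)=\nu_1+\sum_{k\ge2}(1-x_{(k)}+x_{(1)})_+(\nu_k-\nu_{k-1}).$$
The differences $\nu_k-\nu_{k-1}$ are orthogonal, with squared $\ell_2$ norm $\frac1{k-1}-\frac1k$ and $\ell_1$ norm $2/k$. Cutting a segment at the boundaries of these cones gives
$$\|p(x)-p(x')\|_2\le2\|x-x'\|_\infty,\qquad\|p(x)-p(x')\|_1\le4\log N\,\|x-x'\|_\infty.\tag{7}$$

Let $h=N^{-1/4}$, $\rho(s)=h+\min_nd(s,S_n)$ and $x_n(s)=\min\{d(s,S_n)/\rho(s),2\}$. Write $p(s)$ for the row vector $p(x(s))$. Since $\min_nx_n(s)<1$, it is supported within $2\rho(s)$ of $s$. If $\delta=d(s,s')$ and $\rho(s)\ge\rho(s')$, changing the numerator and then the denominator shows that $\|x(s)-x(s')\|_\infty\le3\delta/\rho(s)$.

To keep any one source from receiving too much weight, set
$$\kappa_k=\sum_np_k(S_n),\qquad \Pi_{kn}=\frac{p_k(S_n)+\mathbf 1\{k=n\}}{\kappa_k+1},\qquad\psi(s)=p(s)\Pi.$$
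Both $\Pi$ and the matrix with rows $\psi(S_n)$ are nonnegative, with row sums one and column sums at most two. Their operator norms are therefore at most $\sqrt2$. The matrix $\Pi$ moves weight a distance at most $2h$, so $\psi(s)$ is supported within $4\rho(s)$ of $s$.

For $\|y\|_2\le1$ and $f\in\mathcal F_1$, these facts and (7) give
$$\|\Psi y\|_S\le\sqrt2,\qquad\operatorname{Lip}(\Psi y)\le6\sqrt2/h,\qquad\|f-\Psi f\|_S\le4h\sqrt N,$$
$$|\Psi f(s)-\Psi f(s')|\le\min\Big\{2,\frac{12\delta\log N}{\rho(s)}\Big\}(4\rho(s)+\delta)\le(48\log N+2)\delta.$$
Now (2) bounds the price by an absolute constant times $N^{1/4}$.

**Part (b).** If $M>N$, use Theorem 7. Otherwise take $\lambda=M^{1/4}$, $f\in\mathcal F_1$ and $g=f-\Psi^\lambda f$. Then $|g|\le2r$ and $\operatorname{Lip}(g)\le C$. Clip $g$ to $[-t,t]$, where
$$t(s)=2\max_m\big(r(S^\star_m)-|s-S^\star_m|\big)_+.$$
The clipped function is $C$-Lipschitz and agrees with $g$ at the targets. By (3), $\|t\|_S^2\le4M/\lambda^2$. So $B\le C(1+\sqrt M/\lambda)\,\omega(w)$. Lemma 12 and (2) give $\|v\|_2\le C\lambda\,\omega(w)$.

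**Part (c).** Let $q=\lfloor\min(M,N)/2\rfloor$. Place $q$ pairs of sources on the line, each with internal distance $q^{-1/4}$. Place the remaining sources singly, and keep distinct groups more than one unit apart. For $1\le\lambda\le q^{1/4}$, each neighborhood is the source's own group, so $V(\lambda)=\sqrt q$. Hence $\lambda_*\ge q^{1/4}$. The slopes of Lemma 13 are supported on the $2q\le M$ paired sites, so the proof in B.4 applies. ∎

### B.8 Proof of Corollary 11

After rescaling, the grid spacing is $\delta=\gamma N^{-1/D}$. If $N\gamma^2\le1$, then $V(\lambda)\le D$ for all $\lambda$, and $\lambda_*\asymp1$.

Suppose $N\gamma^2>1$. For $\lambda>1/\delta$, every neighborhood of a source is a singleton, so $V(\lambda)=0$. For $1\le\lambda\le1/\delta$, we have $r_n\ge\delta$. Also $d_{(k)}(S_n)\asymp\delta k^{1/D}$ for $2\le k\le N$. The two terms in Definition 5 balance at $k\asymp(\lambda\delta)^{-2D/(D+2)}$, and this last quantity lies in $[1,N]$. So $r_n\asymp(\delta^D/\lambda^2)^{1/(D+2)}$, and the mean squared distance in each neighborhood has order $r_n^2$. Therefore
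$$V(\lambda)/\lambda^2\asymp(\lambda_0/\lambda)^{(2D+8)/(D+2)},\qquad\lambda_0=(N\gamma^2)^{D/(2D+8)}.$$
It follows that $\lambda_*\asymp\max\{1,\min(\lambda_0,1/\delta)\}$, and Theorem 7 gives the result. ∎

**Targets Off the Grid.** Let $\eta=\min(\delta/2,N^{-1/2})$. For a slope $w$ on the grid, a Lipschitz extension of $\eta\operatorname{sign}(w)$ shows that $\omega(w)\ge\eta\|w\|_1$. Suppose each $S_n$ has a target $T_n$ within distance $\kappa\eta$. Move the weights of $w$ to these targets to obtain $w'$. Then $|w(g)-w'(g)|\le\kappa\,\omega(w)$ for all $g\in\mathcal F_1$.

If $\hat f$ has price $\Lambda$ over slopes on the targets, the map $S_n\mapsto\hat f(T_n)$ therefore has price at most $(1+\kappa)\Lambda+\kappa$ over slopes on the grid. By Theorem 7, this quantity is at least $c\lambda_*$. For $D=2$ and fixed $\gamma$, $\eta$ is a fixed multiple of $\delta$, which proves the claim at the end of Section 4.
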